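# Smallness thresholds and unreachable steady states for a generalized Burgers–Huxley equation with memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Akram, Bag and Mohan stabilized the generalized Burgers–Huxley equation with exponential memory, on a bounded domain of $\mathbb R^d$ with $d\le3$, around steady states that are small in $H^2$. We study how far this hypothesis can be weakened when the control region is not dense. Let $2\delta+1$ be the degree of the reaction term. For $d\le2$ and all values of the coefficients, smallness in a rearrangement-invariant space $\mathbb X$ gives uniform exponential stabilization if and only if $\mathbb X\subset L^{2\delta+1}$. The necessity also holds for $d=3$. If the reaction coefficient is large enough, the other coefficients being arbitrary, we construct a smooth steady state that no solution approaches, whatever the initial datum and the control. If the memory is also weak, this state can be chosen locally exponentially stable for the associated coupled system. If moreover $\delta$ is odd and the Huxley parameter satisfies $\gamma<1/(\delta+1)$, it can be chosen arbitrarily small in any given $L^q$ with $q<2\delta+1$. The examples use the fact that the memory integral starts at time zero.

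**Keywords.** Burgers–Huxley equation with memory; Non-constant steady state; Lack of stabilizability; Critical exponent.

**MSC Classification (2020).** 93D15 · 93C20 · 35R09 · 35K57

## 1. Introduction

The generalized Burgers–Huxley equation combines diffusion, nonlinear convection and a bistable reaction. Once a memory term starting at $t=0$ is added, a nonzero steady state is no longer a solution of the evolution problem. It is only a candidate for the limit of one. This article examines when such a limit can be attained.

### 1.1. Model problem

Let $\Omega\subset\mathbb R^d$, $d\in\{1,2,3\}$, be a bounded domain with $C^2$ boundary $\Gamma$, and let $\mathcal O\subset\Omega$ be open and nonempty. Let $\alpha,\beta,\eta,\kappa,\lambda>0$, $\gamma\in(0,1)$ and $\delta\in\mathbb N$, with $\delta\le2$ if $d=3$. Put
$$F(s)=s(s^\delta-1)(s^\delta-\gamma),\qquad G(s)=\frac{\alpha s^{\delta+1}}{\delta+1},\qquad \partial=\sum_{i=1}^d\partial_{x_i}.$$
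With $z(t)=\int_0^te^{-\lambda(t-s)}y(s)\,ds$, the controlled equation of [1] is the coupled system
$$\begin{cases}y_t-\Delta(\eta y+\kappa z)+\partial G(y)+\beta F(y)=f_\infty+u\chi_{\mathcal O}&\text{in }\Omega\times(0,\infty),\\ z_t+\lambda z=y&\text{in }\Omega\times(0,\infty),\\ y|_\Gamma=0,\qquad y(0)=y_0,\qquad z(0)=0.\end{cases}\tag{1.1}$$
A *steady state* is a function $y_\infty\in H^2(\Omega)\cap H^1_0(\Omega)$ satisfying
$$-(\eta+\kappa/\lambda)\Delta y_\infty+\partial G(y_\infty)+\beta F(y_\infty)=f_\infty.\tag{1.2}$$
Whenever we prescribe $y_\infty$, the force is defined by (1.2). Throughout,
$$p=2\delta+1,\qquad m=2\delta+2,\qquad \nu_0=\lambda+\frac\kappa\eta,\qquad r=\frac{\kappa}{\eta\lambda}.$$

### 1.2. Literature survey

Akram and Mitra [3] stabilized the viscous Burgers equation with memory around zero, at every rate below the one given by the accumulation point of the spectrum. Akram, Bag and Mohan [1, Theorems 5.5 and 5.6] stabilized (1.1) in $H^1_0$ at every rate $\nu<\lambda$, assuming that $\|y_\infty\|_{H^2}$ and $\|y_0-y_\infty\|_{H_0^1}$ are small. Their proof treats $e^{-\lambda t}\Delta y_\infty$ as a small source. The same source appears in their work on the Navier–Stokes equations [2] and on boundary feedback [5]. Neumann feedback for the Burgers equation with memory is studied in [13].

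Several obstructions to control are known. Linear heat equations with memory lack null controllability [9, 10]. Superlinear absorption limits the effect of a control outside its support, by a weighted energy argument going back to Bamberger (see [8]). Stationary barriers obstruct the constrained control of bistable equations [11, 12]. These results concern particular initial data or finite times. Our examples concern every initial datum, including $y_0=y_\infty$, which is impossible without memory. We know of no earlier example of this kind, nor of a necessary condition on the norm in the smallness hypothesis.

### 1.3. Methodology, contributions and novelty

We prove the following. In items 2–4, $\mathcal O$ is not dense in $\Omega$.

1. Smallness of $y_\infty$ and $y_0$ in $L^q$, with $p\le q<\infty$ and $q>d\delta$, gives feedback stabilization in $L^q$ at every rate $\nu<\nu_0$ (Theorem 2.2).
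2. For all coefficients and every rearrangement-invariant space $\mathbb X\not\subset L^p$, there are steady states, arbitrarily small in $\mathbb X$, from which all solutions make arbitrarily large and long excursions (Theorem 4.1). Hence $L^{2\delta+1}$ is the largest admissible such space when $d\le2$ (Corollary 4.2).
3. For small $r$ and large $\beta$, there is a locally exponentially stable steady state that no solution of (1.1) approaches. If $\delta$ is odd and $\gamma<1/(\delta+1)$, it can be arbitrarily small in any such $\mathbb X$ (Theorem 5.3).
4. For every $r$ and all large $\beta$, there is a steady state that no solution approaches (Theorem 5.4). Thus smallness cannot in general be dropped.

The mechanism is an overshoot. The function
$$\theta(t)=1+re^{-\nu_0t}\quad\text{satisfies}\quad\eta\theta(t)+\kappa\int_0^te^{-\lambda(t-s)}\theta(s)\,ds=\eta+\frac\kappa\lambda.\tag{1.3}$$
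A rapidly oscillating part $S$ of $y_\infty$ therefore appears in the solution as $\theta(t)S$. We take for $S$ a train of thin negative spikes for which only the mean of the $p$-th power survives. Their overshoot acts on the rest of the solution as a positive source proportional to $\theta^p-1$. This source can drive the medium into another phase, from which the control cannot bring it back.

Thin structures leaving a term in a limit equation are familiar from homogenization [7]. We also use the variable $y+\kappa z/\eta$ from [1], the $L^q$ fixed point method of [15], and a subsolution of Aronson–Weinberger type [4]. No comparison principle for (1.1) is used.

### 1.4. Preliminaries and notations

We write $\|\cdot\|_q$ for the $L^q$ norm and $\|\cdot\|=\|\cdot\|_2$. Given $y_0\in L^2(\Omega)$ and $u\in L^2_{\rm loc}([0,\infty);L^2(\Omega))$, a *solution* of (1.1) is a distributional solution with
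$$y\in C([0,\infty);L^2)\cap L^2_{\rm loc}([0,\infty);H_0^1)\cap L^m_{\rm loc}([0,\infty);L^m).$$
Such solutions exist by the usual Galerkin method, and they include the strong solutions of [1]. Locally in time, $y_t\in L^2(H^{-1})+L^{m'}(L^{m'})$, so the energy computations below are justified by mollification. "Every solution" always means every solution for every $y_0$ and every $u$.

**Scaling.** The variables $\beta t$ and $x\sqrt{\beta/\eta}$ replace $(\eta,\beta,\alpha,\kappa,\lambda)$ by
$$\Big(1,\ 1,\ \frac{\alpha}{\sqrt{\beta\eta}},\ \frac{\kappa}{\beta\eta},\ \frac\lambda\beta\Big)\tag{1.4}$$
and leave $r$ unchanged. Theorems and corollaries are stated in the original variables. **In all proofs and auxiliary results we take $\eta=\beta=1$**, so that $\nu_0=\lambda+\kappa$ and $r=\kappa/\lambda$.

**Function spaces.** An *r.i. space* is a rearrangement-invariant Banach function space $\mathbb X$ over $\Omega$ [6]. Examples are $L^q$, Orlicz spaces and weak $L^p$. We use three facts from [6, Chapters 1–2]: $\mathbb X\subset L^1$; inclusions between such spaces are continuous; and $g_1^*\le g_2^*$ implies $\|g_1\|_{\mathbb X}\le\|g_2\|_{\mathbb X}$, where $^*$ denotes decreasing rearrangement.

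**Inequalities.** For $1\le s\le q<\infty$, the Dirichlet heat semigroup satisfies
$$\|e^{t\Delta}g\|_q\le Ct^{-\frac d2(\frac1s-\frac1q)}\|g\|_s,\qquad \|e^{t\Delta}\partial g\|_q\le Ct^{-\frac12-\frac d2(\frac1s-\frac1q)}\|g\|_s,\tag{1.5}$$
with $s>1$ in the second estimate. We also use the Gagliardo–Nirenberg inequality
$$\int|g|^{2+4/d}\le C\|g\|^{4/d}\|\nabla g\|^2,\qquad g\in H^1(\mathbb R^d).\tag{1.6}$$

**Theorem 1.1** ([1, Theorem 4.1], after [3]). *For each $\nu\in(0,\nu_0)$ there are $K\in\mathcal L(L^2\times L^2,L^2)$ and $C,\varsigma>0$ such that the system*
$$w_t-\Delta(\eta w+\kappa v)+\beta\gamma w=\chi_{\mathcal O}K(w,v),\qquad v_t+\lambda v=w,$$
*with Dirichlet conditions, generates a semigroup on $L^2\times L^2$ of norm at most $Ce^{-(\nu+\varsigma)t}$.*

### 1.5. Organization

Section 2 contains the positive result. Section 3 constructs the oscillating steady states and gives estimates independent of the initial datum and the control. Section 4 proves the necessity of the exponent $2\delta+1$. Section 5 constructs the unreachable steady states.

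## 2. Stabilizability around steady states that are small in $L^q$

Fix $q\in[p,\infty)$ with $q>d\delta$, fix $\nu\in(0,\nu_0)$, and take $K$ from Theorem 1.1. Put $|||g|||_s=\operatorname{ess\,sup}_{t>0}e^{\nu t}\|g(t)\|_s$.

### 2.1. The linear system

**Proposition 2.1.** *The mild solution of*
$$w_t-\Delta(w+\kappa v)+\gamma w=\chi_{\mathcal O}K(w,v)+H_0+\partial H_1,\qquad v_t+\lambda v=w\tag{2.1}$$
*with Dirichlet conditions and initial data $(w_0,v_0)$ satisfies*
$$|||w|||_q+|||v|||_q\le C\big(\|w_0\|_q+\|v_0\|_q+|||H_0|||_{q/p}+|||H_1|||_{q/(\delta+1)}\big).$$

*Proof.* Let $N$ be the sum in parentheses. For $P=w+\kappa v$, the system reads
$$P_t-\Delta P=\mathcal A(P,v)+H_0+\partial H_1,\qquad v_t+\nu_0v=P,$$
where $\mathcal A:L^2\times L^2\to L^2$ is bounded and linear. Let $(P_1,v_1)$ solve this system, with the same data, but with $\mathcal A(P_1,v_1)$ replaced by $-\nu_0P_1$. Since $q>d\delta$, the kernel
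$$e^{-(\nu_0-\nu)t}\big(t^{-d\delta/q}+t^{-1/2-d\delta/(2q)}\big)$$
is integrable. Hence (1.5) gives $|||P_1|||_q\le CN$, and then $|||v_1|||_q\le CN$.

The remainder $(P_2,v_2)$ corresponds to the solution of (2.1) with zero data and source $\mathcal A(P_1,v_1)+\nu_0P_1$. Theorem 1.1 gives $|||P_2|||_2+|||v_2|||_2\le CN$. Therefore $|||(\partial_t-\Delta+\nu_0)P_2|||_2\le CN$. Since $\frac d2(\frac12-\frac1q)<1$, (1.5) gives $|||P_2|||_q\le CN$, and then $|||v_2|||_q\le CN$. ∎

### 2.2. The non-linear system

**Theorem 2.2.** *Let $2\delta+1\le q<\infty$, $q>d\delta$ and $0<\nu<\nu_0$. There are $\rho,C>0$ such that, for every steady state $y_\infty$ and every $y_0$ with $\|y_\infty\|_q+\|y_0\|_q\le\rho$, system (1.1) with $u=K(y-y_\infty,\,z-y_\infty/\lambda)$ has a solution satisfying*
$$\|y(t)-y_\infty\|_q+\|z(t)-y_\infty/\lambda\|_q\le Ce^{-\nu t}\big(\|y_\infty\|_q+\|y_0\|_q\big),\qquad t\ge0.$$

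*Proof.* Let $\mathcal N(y)=\partial G(y)+y^p-(1+\gamma)y^{\delta+1}$. The pair $(w,v)=(y-y_\infty,z-y_\infty/\lambda)$ must solve (2.1) with data $(y_0-y_\infty,-y_\infty/\lambda)$ and source $\mathcal N(y_\infty)-\mathcal N(y_\infty+w)$. For given $w$, let $\mathcal T(w)$ be the first component of the solution of this linear problem.

Put $N=\|y_\infty\|_q+\|y_0\|_q$. Proposition 2.1 gives $|||\mathcal T(0)|||_q\le C_0N/2$ for some $C_0$. For $j\in\{\delta+1,p\}$ we have
$$\|g_1^j-g_2^j\|_{q/j}\le C(\|g_1\|_q+\|g_2\|_q)^{j-1}\|g_1-g_2\|_q.$$
Thus $\mathcal T$ has Lipschitz constant at most $C\rho^\delta$ on the ball $|||w|||_q\le C_0N$. For small $\rho$, the iterates $w^n=\mathcal T^n(0)$ converge in this ball to a fixed point, which satisfies the estimate.

It remains to check the regularity required of a solution. Let $1/s=1/2-\delta/q$, so that $H^1_0\subset L^s$. For $\|y\|_q\le1$, Hölder's inequality gives
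$$\|y^{\delta+1}\|+\|y^p\|_{s'}\le C\|y\|_q^\delta\|\nabla y\|,\quad\text{hence}\quad\|\mathcal N(y)\|_{H^{-1}}\le C\|y\|_q^\delta\|\nabla y\|.\tag{2.2}$$
For (2.1) with a source $H\in L^2_{\rm loc}(H^{-1})$ and $v_0\in H^1_0$, the energy $E=\|w\|^2+\kappa\|\nabla v\|^2$ satisfies $E'+\|\nabla w\|^2\le2\Lambda E+\|H\|_{H^{-1}}^2$ for a fixed $\Lambda>0$. The numbers $a_n=\|e^{-\Lambda t}\nabla w^n\|_{L^2(0,\infty;L^2)}$ therefore obey
$$a_{n+1}\le C(y_0,y_\infty)+C\rho^\delta a_n.$$
They are bounded for small $\rho$, so $y\in L^2_{\rm loc}(H^1_0)$. Now (2.2) gives $y\in L^m_{\rm loc}(L^m)$ and $y_t\in L^2_{\rm loc}(H^{-1})$, whence $y\in C([0,\infty);L^2)$. ∎

## 3. Oscillating steady states

Let $B$ be an open ball with $\overline B\subset\Omega\setminus\overline{\mathcal O}$, and let $Y\in C^\infty(\overline B)$. For $L\ge1$ put
$$f_Y=-(1+r)\Delta Y+\partial G(Y)+F(Y),\qquad\Theta=\theta^p-1,\qquad h(t)=L^p\,\frac{\Theta(t)}{\Theta(0)}.$$
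The function $h$ is decreasing and $0<h\le L^p$.

### 3.1. The reduced equation

**Proposition 3.1.** *Let $\mathbb X\not\subset L^p$ be an r.i. space, $L\ge1$ and $\varepsilon\in(0,1)$. There are smooth functions $S(x_1)$ and $\sigma(x_1,t)$ with*
$$\|S\|_{\mathbb X}+\|S\|_{L^1(\Omega)}+\sup_{t\ge0}\|\sigma(t)\|_{L^1(\Omega)}\le\varepsilon,\tag{3.1}$$
*and a continuous periodic function $Q(x_1)\ge0$, of period at most $1$ and mean at most $\varepsilon$, with the following property. If $y_\infty=Y+S$ on $B$, then for every solution $y$ the functions $w=y-\sigma$ and $v=\int_0^te^{-\lambda(t-s)}w(s)\,ds$ satisfy*
$$w_t-\Delta(w+\kappa v)+\partial G(w)+F(w)=f_Y+h(t)+E_0+\partial E_1\quad\text{in }B\times(0,\infty),\tag{3.2}$$
*where*
$$|E_0|\le\varepsilon(1+|w|)^p+Q(1+|w|),\qquad E_1^2\le\varepsilon(1+|w|)^m+Q(1+|w|)^2.\tag{3.3}$$

*Proof.* **Step 1. The spikes.** Take $g\in\mathbb X\setminus L^p$ and put $s_*(\tau)=g^*(|\Omega|\tau)$ for $0<\tau<1$. This function is nonincreasing and integrable, and $\int s_*^p=\infty$. Hence for each $n$ there is $s_n\in C_c^\infty(0,1)$ with
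$$0\le s_n\le s_*/n,\qquad\int_0^1s_n^p=L^p/\Theta(0).$$
Since $\int s_n\to0$, interpolation gives $\int s_n^{2\delta}\to0$.

Cover $\Omega$ by $N$ axis-parallel cubes of side $a$, with $a^d\le|\Omega|$. Extend $s_n$ periodically and set $S(x_1)=-s_n(x_1/\ell)$, where $\ell\le1$ and $a/\ell\in\mathbb N$. On each cube, the distribution function of $S$ is at most that of $g/n$. Thus $\|S\|_{\mathbb X}\le N\|g\|_{\mathbb X}/n$, and likewise in $L^1$, uniformly in $\ell$.

**Step 2. The corrector.** Let $\Xi$ and $Z$ be the periodic functions vanishing at $0$ with
$$\Xi'=G(S)-\operatorname{mean}G(S),\qquad Z'=-S^p-L^p/\Theta(0).$$
Given $n$, take $\ell$ so small that $|\Xi|,|Z|\le1/n$. Put
$$\varpi=\theta^{\delta+1}-1,\qquad\vartheta(t)=\varpi(t)-\kappa\int_0^te^{-\nu_0(t-s)}\varpi(s)\,ds,\qquad\sigma=\theta S+\vartheta\,\Xi.$$
The functions $\vartheta,\vartheta'$ are bounded, and $\vartheta+\kappa\int_0^te^{-\lambda(t-s)}\vartheta\,ds=\varpi$. Together with (1.3), this gives
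$$y+\kappa z=w+\kappa v+(1+r)S+\varpi\,\Xi.$$
Substitute this into (1.1) on $B$, where the control vanishes. The term $(1+r)S''$ cancels against the same term in $f_\infty$. Since $\Delta\Xi=\partial G(S)$ and $-\Theta S^p=h+\partial(\Theta Z)$, we obtain (3.2) with
$$E_0=-\sigma_t+\Theta S^p+F(Y+S)-F(Y)-F(w+\sigma)+F(w),$$
$$E_1=\Theta Z+\varpi G(S)+G(Y+S)-G(Y)-G(w+\sigma)+G(w).$$

**Step 3. The errors.** The term $E_0$ is a polynomial of degree at most $p$ in $(S,\Xi,w)$, with coefficients bounded independently of $x,t,n,\ell$. Every monomial contains $S$ or $\Xi$. The coefficient of $S^p$ is $\Theta+1-\theta^p=0$. The same holds for $E_1-\Theta Z$, with $\delta+1$ in place of $p$. Writing $\hat S=|S|+1/n$, we deduce
$$|E_0|\le C\sum_{j=1}^{2\delta}\hat S^j(1+|w|)^{p-j},\qquad|E_1|\le C\sum_{j=1}^{\delta}\hat S^j(1+|w|)^{\delta+1-j}.$$
Young's inequality gives (3.3) with $Q=C_\varepsilon\hat S^{2\delta}$, where $C_\varepsilon$ is independent of $n$ and $\ell$. For large $n$, the mean of $Q$ is at most $\varepsilon$ and (3.1) holds. ∎

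### 3.2. Estimates independent of the initial datum and the control

Fix a nonzero $\xi\in C_c^\infty(B)$ with $0\le\xi\le1$. Put $\varphi=\xi^2$ and
$$[g]_m=\Big(\int\varphi^2|g|^m\Big)^{1/m},\qquad[g]_Q=\Big(\int\varphi^2Qg^2\Big)^{1/2}.$$
Since $|\nabla\varphi|^2\le C\varphi$ and $m\ge4$, we have $\|\varphi g\|+\|g\nabla\varphi\|\le C[g]_m$. On an interval of length $\ell$ one has $\sup g^2\le\ell^{-1}\int g^2+2\int|gg'|$. Applying this to $\varphi g$ on each period of $Q$ gives
$$[g]_Q^2\le\varepsilon\big(\|\varphi g\|^2+2\|\varphi g\|\,\|\nabla(\varphi g)\|\big).\tag{3.4}$$
From (3.3) we obtain
$$\begin{aligned}\int\varphi^2|E_0g|&\le C\varepsilon(1+[w]_m)^p[g]_m+[1+|w|]_Q\,[g]_Q,\\ \|\varphi E_1\|^2&\le C\varepsilon(1+[w]_m)^m+[1+|w|]_Q^2.\end{aligned}\tag{3.5}$$

Set $\zeta=\kappa v$ and $P=w+\zeta$. Then
$$\zeta(t)=\kappa\int_0^te^{-\nu_0(t-s)}P(s)\,ds,\qquad P_t-\Delta P+F(P)=f_Y+h+E_2+\partial E_3,\tag{3.6}$$
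where
$$E_2=E_0+F(P)-F(w)+\kappa P-\nu_0\zeta,\qquad E_3=E_1-G(w).$$
Finally, put $\mathcal X=\|\varphi P\|^2$ and $\mathcal D=\|\nabla(\varphi P)\|^2+[P]_m^m$.

**Proposition 3.2.** *Suppose that $\alpha,\kappa,\lambda,\sup_B|f_Y|\le A$.*

*(a) For each $T\ge1$ there is $C=C(d,\delta,\gamma,A,\varphi,T)$ such that, if $\varepsilon$ is small enough in terms of these quantities and $L$, every solution satisfies*
$$[\zeta(t)]_m\le C\kappa L,\qquad[\zeta(t)]_Q\le C\varepsilon^{1/2}L^{m/2}\qquad(0\le t\le T),$$
$$\mathcal X(t)\le CL^2,\qquad\int_t^{t+1}\mathcal D\le CL^m\qquad(\tfrac12\le t\le T).$$

*(b) There is $r_1=r_1(d,\delta,\gamma,A,\varphi)>0$ such that, if $\lambda\le1$ and $r\le r_1$, the same holds with $T=\infty$ and with $CrL$ in place of $C\kappa L$.*

*Proof.* **Step 1. The energy inequality.** Test (3.6) with $\varphi^2P$. The diffusion gives $\|\nabla(\varphi P)\|^2-\|P\nabla\varphi\|^2$. The reaction gives at least $\frac34[P]_m^m-C$, and $f_Y+h$ gives at most $CL^p[P]_m$. Integration by parts and Hölder's inequality yield
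$$\Big|\int G(P)\,\partial(\varphi^2P)\Big|\le C\int\varphi|\nabla\varphi||P|^{\delta+2}\le C[P]_m^{\delta+2},$$
$$\|\varphi(G(P)-G(w))\|\le C[\zeta]_m([P]_m+[\zeta]_m)^\delta,$$
$$\int\varphi^2|E_2-E_0||P|\le C[\zeta]_m(1+[P]_m+[\zeta]_m)^p+C[P]_m^2.$$
For the remaining terms in divergence form we use
$$\Big|\int H\,\partial(\varphi^2g)\Big|\le\sqrt d\,\|\varphi H\|\big(\|\nabla(\varphi g)\|+\|g\nabla\varphi\|\big).\tag{3.7}$$
By (3.4), $[1]_Q^2+[P]_Q^2\le C\varepsilon(1+\mathcal D)$. For small $\varepsilon$, (3.5) and Young's inequality now give
$$\mathcal X'+\mathcal D\le C\big(L^m+[\zeta]_m^m+[\zeta]_Q^2\big).\tag{3.8}$$

**Step 2. Integrability up to $t=0$.** The function $\zeta$ is continuous in time with values in $L^m(B)$, and $\zeta(0)=0$. Let $[0,t_*)$ be the largest interval on which $[\zeta]_Q<1$. For $t<t_*$ put $M(t)=L+\sup_{[0,t]}[\zeta]_m$. Since $\mathcal D\ge C^{-1}\mathcal X^{\delta+1}$, (3.8) implies, whatever $\mathcal X(0)$ is,
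$$\mathcal X(s)\le C\big(s^{-1/\delta}+M(t)^2\big),\qquad0<s\le t.\tag{3.9}$$

Let $I\subset[0,t]$ be an interval with $|I|\le\min(1,\inf I)$. By (3.8) and (3.9),
$$\sup_I\mathcal X+\int_I\mathcal D\le C|I|^{-1}M(t)^m.$$
Hölder's inequality and (3.4) then give
$$\int_I[P]_m\le C|I|^{1/2}M(t),\qquad\int_I[P]_Q\le C\varepsilon^{1/2}|I|^{1/4}M(t)^{m/2}.\tag{3.10}$$
An arbitrary interval $(s,s+\tau]\subset[0,t]$ with $\tau\le1$ is the union of the intervals $(s+2^{-j}\tau,s+2^{1-j}\tau]$, $j\ge1$, and (3.10) applies to each of them. Summing, we see that (3.10) holds for every $I\subset[0,t]$ with $|I|\le1$.

**Step 3. Closing the estimates.** By (3.6) and (3.10),
$$M(t+\tau)\le M(t)+C\kappa\tau^{1/2}M(t+\tau).$$
Fix $\tau$ with $CA\tau^{1/2}\le\frac12$. Iteration gives $M\le CL$ up to time $\min(t_*,T+2)$. Then (3.6) and (3.10) give both bounds on $\zeta$. For small $\varepsilon$, the second bound forces $t_*>T+2$. The other estimates in (a) follow from (3.8) and (3.9).

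For (b), split the integral in (3.6) into unit intervals and use $\kappa\sum_{j\ge0}e^{-\lambda j}\le2r$, which holds for $\lambda\le1$. This gives
$$[\zeta(t)]_m\le CrM(t),\qquad[\zeta(t)]_Q\le Cr\varepsilon^{1/2}M(t)^{m/2}.$$
For small $r$ we get $M\le2L$, and then $t_*=\infty$ for small $\varepsilon$. We conclude as before. ∎

## 4. Necessity of the exponent $2\delta+1$

In this section the coefficients are arbitrary.

**Theorem 4.1.** *Suppose that $\mathcal O$ is not dense in $\Omega$, and let $\mathbb X\not\subset L^{2\delta+1}$ be an r.i. space. For all $\rho,M,T>0$ there is a steady state $y_\infty\in C_c^\infty(\Omega)$ with $\|y_\infty\|_{\mathbb X}\le\rho$ such that every solution of (1.1) satisfies*
$$\int_t^{t+1/\beta}\|y(s)-y_\infty\|_1\,ds\ge M\qquad\text{for all }t\in[0,T].$$

*Proof.* Apply Proposition 3.1 with $Y=0$ and $\varepsilon\le\rho$. Put $y_\infty=\chi S$, where $\chi\in C_c^\infty(\Omega;[0,1])$ equals $1$ on $B$. The constants below do not depend on $L$, $\varepsilon$, $t\in[0,T]$ or the solution.

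Let $I=(t+\frac12,t+1)$. For small $\varepsilon$, Proposition 3.2(a), applied up to time $T+1$, and (3.4) give
$$\int_I\big([w]_m^m+[1+|w|]_Q^2\big)\le CL^m.\tag{4.1}$$

Test (3.2) with $\omega(s-t)\varphi^2(x)$, where $\omega\in C_c^\infty(\frac12,1)$ is fixed, nonnegative and nonzero. The source $h$ contributes at least $cL^p$ with $c>0$. Integrate by parts in the other terms, noting that $|\nabla\varphi^2|+|\Delta\varphi^2|\le C\varphi$. By (3.5) and (4.1), their contributions are bounded as follows:

- $w_t$ and $\Delta P$ give at most $CL$;
- $\partial G(w)$ and $\partial E_1$ give at most $CL^{\delta+1}$;
- $E_0$ gives at most $C\varepsilon L^p+CL^{\delta+1}$.

Since $\delta+1<p$, the reaction term must balance the source. For $L$ large and $\varepsilon$ small, we get $\int_I\int\varphi^2|w|^p\ge c'L^p$ with $c'>0$. By Hölder's inequality,
$$\int_I\!\int\varphi^2|w|^p\le\Big(\int_I\!\int\varphi^2|w|\Big)^{1/p}\Big(\int_I[w]_m^m\Big)^{(p-1)/p}.$$
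Combining this with (4.1) gives $\int_I\|w\|_{L^1(B)}\ge c''L$ with $c''>0$. On $B$ we have $y-y_\infty=w+\sigma-S$. By (3.1), it suffices to choose $L$ with $c''L\ge M+1$. ∎

**Corollary 4.2.** *Let $d\le2$, let $\mathcal O$ be not dense in $\Omega$, and let $\mathbb X$ be an r.i. space. The following are equivalent.*

*(i) $\mathbb X\subset L^{2\delta+1}(\Omega)$.*

*(ii) There are $\rho,C,\nu>0$ such that, for every steady state with $\|y_\infty\|_{\mathbb X}\le\rho$, some control yields a solution with $y_0=y_\infty$ and $\|y(t)-y_\infty\|_1\le Ce^{-\nu t}$ for all $t\ge0$.*

*In that case (ii) holds for each $\nu\in(0,\nu_0)$, with a control in feedback form.*

*Proof.* If (i) holds, the inclusion is continuous, and Theorem 2.2 applies with $q=p>d\delta$. If (i) fails, Theorem 4.1 with $M>C/\beta$ contradicts (ii). ∎

**Remark 4.3.** Even smallness in weak $L^{2\delta+1}$ is therefore insufficient. For $d=3$ our answer is incomplete. If $\delta=1$, property (ii) holds for $L^q$ with $q>3$ and fails for $q<3$; we do not decide $q=3$. If $\delta=2$, it holds for $q>6$ and fails for $q<5$.

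## 5. Steady states that no solution approaches

Assume that $\mathcal O$ is not dense. By (1.4), increasing $\beta$ has three effects in the scaled variables: $\alpha$ and $\lambda$ become arbitrarily small, $r$ stays fixed, and $\Omega\setminus\overline{\mathcal O}$ comes to contain a ball of any prescribed radius. We may therefore suppose that it contains $\overline{B_{2R}}$, centred at the origin, with $R\ge2$ to be chosen.

We take $B=B_R$ and $\xi(x)=\xi_1(x/R)$, where $\xi_1\in C_c^\infty(B_1;[0,1])$ is fixed and equals $1$ on $B_{1/2}$. When no space $\mathbb X$ is prescribed, we use Proposition 3.1 with $\mathbb X=L^1$.

### 5.1. A barrier and a trapping lemma

**Lemma 5.1.** *Let $\Phi$ be a polynomial and $s_0,s_1>0$. Suppose that $\Phi<0$ on $[-s_0,0)$ and $\int_0^{s_1}\Phi<0$. Then there are $b_0,\mu>0$, $R_1>1$ and a Lipschitz function $\psi_0$ on $\mathbb R^d$ such that*
$$\psi_0=b_0\ \text{on }B_1,\qquad\psi_0=-s_0\ \text{outside }B_{R_1},\qquad-\Delta\psi_0+\Phi(\psi_0)\le-\mu\ \text{weakly}.$$

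*Proof.* Let $V(s)=\int_{-s_0}^s(\Phi+2\mu)$. For small $\mu$ we have $V'(-s_0)<0$ and $V(s_1)<\min_{[-s_0,0]}V$. Choose a regular value of $V$ strictly between these last two numbers. Let $b_0\in(0,s_1)$ be the first point to the right of $-s_0$ where it is attained. Then $V'(b_0)<0$ and $V>V(b_0)$ on $[-s_0,b_0)$.

The solution of $\Psi''=V'(\Psi)$, $\Psi(0)=b_0$, $\Psi'(0)=0$ satisfies $\frac12\Psi'^2=V(\Psi)-V(b_0)$. Hence it decreases to $-s_0$ over a finite interval $[0,\ell_0]$. Put $R_1=R_0+\ell_0$ and $\psi_0(x)=\Psi(|x|-R_0)$ for $R_0\le|x|\le R_1$, extended by constants.

Where $\psi_0$ is constant, $\Phi(\psi_0)<-2\mu$. In the annulus,
$$-\Delta\psi_0+\Phi(\psi_0)\le-2\mu+(d-1)\max|\Psi'|/R_0\le-\mu$$
for large $R_0\ge1$. The function is $C^1$ across $|x|=R_0$. Its radial derivative jumps upward across $|x|=R_1$, which adds a negative measure to $-\Delta\psi_0$. ∎

For a function $W$ on $B$, write
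$$\mathcal Y=\|\varphi W\|^2,\qquad\mathcal G=\|\nabla(\varphi W)\|^2,\qquad\mathcal H=\int\varphi^2(W^2+|W|^m).$$
We have $|\nabla\varphi|^2\le CR^{-2}\varphi$, so $\|W\nabla\varphi\|^2\le CR^{d/2-2}(\int\varphi^2W^4)^{1/2}$. Using $d\le3$ and (1.6), we get, with $C$ independent of $R$,
$$\|W\nabla\varphi\|^2\le CR^{-1/2}(1+\mathcal H),\qquad\int_{B_{R/2}}|W|^{2+4/d}\le C\mathcal Y^{2/d}\mathcal G.\tag{5.1}$$

**Lemma 5.2.** *Let $k,\mathcal Y_*>0$ and $T_1=1+(4|B|/\mathcal Y_*)^\delta/(\delta k)$. Let $t_1\ge T_1$. Suppose that on $[1,t_1]$ the function $\mathcal Y$ is absolutely continuous and*
$$\mathcal Y'+k\mathcal H\le j,\qquad j\ge0,\qquad J(t):=\int_1^te^{-k(t-s)}j(s)\,ds\le\mathcal Y_*/4.$$
*Then $\mathcal Y(t_1)\le\mathcal Y_*/2$.*

*Proof.* Hölder's inequality gives $\mathcal H\ge\mathcal Y+|B|^{-\delta}\mathcal Y^{\delta+1}$. Thus $g=(\mathcal Y-J)_+$ satisfies $g'\le-k|B|^{-\delta}g^{\delta+1}$. It follows that $g(t_1)\le|B|(\delta k(t_1-1))^{-1/\delta}\le\mathcal Y_*/4$. ∎

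We shall also use that $F'$ has real zeros and that they are all simple. Indeed, $F'$ is a quadratic polynomial in $s^\delta$ which is positive at $0$ and at $+\infty$, and negative somewhere in $(0,1)$.

### 5.2. Weak memory

**Theorem 5.3.** *There are $r_0,b>0$, depending only on $d,\delta,\gamma$, with the following property. Suppose that $\mathcal O$ is not dense in $\Omega$ and $0<\kappa\le r_0\eta\lambda$. Then there is $\beta_0$ such that, for each $\beta\ge\beta_0$, there are a steady state $y_\infty\in C_c^\infty(\Omega)$, a ball $B_*\subset\Omega$ and a time $T_*$ for which the following hold.*

*(a) Every solution of (1.1) satisfies*
$$\frac1{|B_*|}\int_{B_*}(y(t)-y_\infty)\,dx\ge b\qquad\text{for all }t\ge T_*.\tag{5.2}$$

*(b) The pair $(y_\infty,y_\infty/\lambda)$ is a locally exponentially stable equilibrium, in $L^2\times H^1_0$, of the two equations in (1.1) with $u=0$.*

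*(c) Suppose that $\delta$ is odd and $\gamma<1/(\delta+1)$. Given an r.i. space $\mathbb X\not\subset L^{2\delta+1}$ and $\rho>0$, one can also require $\|y_\infty\|_{\mathbb X}\le\rho$, with $\beta_0,B_*,T_*$ independent of $\mathbb X$ and $\rho$.*

*Proof.* **Step 1. The steady state.** Choose $c\in\mathbb R$ such that
$$F'>0\ \text{on }(-\infty,c],\qquad\int_0^{s_1}\big(F(c+s)-F(c)\big)\,ds<0\ \text{ for some }s_1>0.$$
Any $c$ slightly to the left of the smallest zero of $F'$ has these properties. Under the hypotheses of (c) we take $c=0$. This is allowed, since then $F'>0$ on $(-\infty,0]$ and
$$\int_0^1F=\frac{\delta(\gamma(\delta+1)-1)}{2(\delta+1)(\delta+2)}<0.$$

Apply Proposition 3.1 with $Y\equiv c$, where $L$ and $\varepsilon$ will be fixed below. Put $y_\infty=\chi(c+S)$. Here $\chi\in C_c^\infty(\Omega;[0,1])$ equals $1$ on $B$ and $|\{0<\chi<1\}|\le\varepsilon$. Since $\varepsilon$ may be decreased at will in what follows, (c) is a consequence of (3.1).

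Take $\psi_0$ from Lemma 5.1 with $\Phi(s)=F(c+s)-F(c)$ and $s_0=1$, and put $\psi=c+\psi_0$. There are $k,C_1>0$ such that, for all $s\ge0$,
$$F(\psi)-F(\psi-s)+\mu\ge k(s+s^p)-C_1\mathbf 1_{B_{R_1}}\min(1,s^{1+4/d}).\tag{5.3}$$
Outside $B_{R_1}$, this follows from $F'>0$ on $(-\infty,c]$ and the growth of $F$. Inside, $\mu$ covers small $s$, the leading term of $F$ covers large $s$, and $C_1$ covers the remaining compact range.

**Step 2. A one-sided energy inequality.** Let $R\ge2R_1$ and $W=(\psi-P)_+$. Subtract (3.6), in which $f_Y=F(c)$, from the inequality for $\psi$, and test with $\varphi^2W$. This gives
$$\tfrac12\mathcal Y'+\mathcal G+\int\varphi^2\big(F(\psi)-F(\psi-W)+\mu+h\big)W\le\|W\nabla\varphi\|^2+\mathcal E,$$
where
$$\mathcal E=\int\varphi^2|E_2|W+\sqrt d\,\|\varphi E_3\|\big(\mathcal G^{1/2}+\|W\nabla\varphi\|\big).$$
If $h\ge C_1$, the negative term in (5.3) is absorbed by $h$. In any case, (5.1) bounds its contribution by $C_2\mathcal Y^{2/d}\mathcal G$, with $C_2$ independent of $R$. Fix $\mathcal Y_*>0$ with
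$$C_2\mathcal Y_*^{2/d}\le\tfrac12,\qquad\mathcal Y_*\le b_0^2|B_1|/16.\tag{5.4}$$
For large $R$, we conclude from (5.1) that
$$\mathcal Y'+k\mathcal H\le CR^{-1/2}+2\mathcal E\quad\text{whenever }h\ge C_1\text{ or }\mathcal Y\le\mathcal Y_*.\tag{5.5}$$

**Step 3. Choice of the parameters and proof of (a).** Fix $R$ with $CR^{-1/2}\le k\mathcal Y_*/8$, and let $T_1$ be as in Lemma 5.2. For $\lambda,r\le1$ we have $h(t)\ge2^{-p}L^pe^{-2t}$. Fix $L$ so that this lower bound is at least $C_1$ on $[0,T_1]$. So far all constants depend only on $d,\delta,\gamma$.

We have $W\le C+|P|$ and $\mathcal G\le C(1+\mathcal D)$. Moreover, $\|\varphi G(w)\|\le\alpha[w]_m^{m/2}$ and
$$\int\varphi^2|E_2-E_0|W\le C(\kappa+[\zeta]_m)(1+[P]_m+[\zeta]_m)^p,$$
with $\kappa\le r$. For $\alpha\le1$ and small $r,\varepsilon$, Proposition 3.2(b), (3.4) and (3.5) therefore give
$$\int_t^{t+1}\mathcal E\le C(\alpha+r+\varepsilon^{1/2})\qquad\text{for all }t\ge1.$$
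If $\alpha,r,\varepsilon$ are small enough, the right side $j$ of (5.5) thus satisfies the hypothesis of Lemma 5.2 for all times.

Suppose there is a first time $t_1\ge T_1$ with $\mathcal Y(t_1)\ge\mathcal Y_*$. Then (5.5) holds on $(1,t_1)$, and Lemma 5.2 gives a contradiction. Hence $\mathcal Y<\mathcal Y_*$ on $[T_1,\infty)$. On $B_1$,
$$y-y_\infty=P-c-\zeta+\sigma-S\ge b_0-W-\zeta+\sigma-S.$$
By (5.4), the mean of $W$ over $B_1$ is at most $b_0/4$. The mean of $|\zeta|+|\sigma|+|S|$ is at most $C(r+\varepsilon)$, which we may take below $b_0/4$. This proves (5.2) with $b=b_0/2$.

**Step 4. Proof of (b).** Let $(y,z)$ solve the uncontrolled equations with arbitrary data in $L^2\times H^1_0$. Put $\tilde w=y-y_\infty$, $\tilde v=z-y_\infty/\lambda$ and $E=\|\tilde w\|^2+\kappa\|\nabla\tilde v\|^2$. Test the equation for $\tilde w$ with $\tilde w$, and apply the Young and Jensen inequalities to the convection term. We get
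$$\tfrac12E'+\tfrac12\|\nabla\tilde w\|^2+\kappa\lambda\|\nabla\tilde v\|^2+\int_\Omega\tilde w^2\int_0^1H(y_\infty+s\tilde w)\,ds\,dx\le0,$$
where $H=F'-\frac d2(G')^2$.

Uniformly for small $\alpha$, the polynomial $H$ is bounded below, and $H\ge k_1>0$ within some distance $2\tau$ of $\{0,c\}$. The set $\Sigma=\{\operatorname{dist}(y_\infty,\{0,c\})>\tau\}$ has measure at most $\varepsilon+\varepsilon/\tau$. The inner integral is at least $k_1-C\mathbf 1_\Sigma-C|\tilde w|^{4/d}$. By the embedding $H^1(\mathbb R^d)\subset L^4$ and (1.6), the two negative terms contribute at most
$$C|\Sigma|^{1/2}\big(\|\tilde w\|^2+\|\nabla\tilde w\|^2\big)+CE^{2/d}\|\nabla\tilde w\|^2.$$
For small $\varepsilon$, it follows that $E'+\min(k_1,2\lambda)E\le0$ as long as $E$ is small. This proves (b). ∎

### 5.3. Memory of arbitrary strength

When $r$ is not small, the memory cannot be treated as an error for all times. We instead choose the force so that the region of interest is surrounded by a layer where the reaction has only one equilibrium, and we use the dissipation of the memory term.

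**Theorem 5.4.** *Suppose that $\mathcal O$ is not dense in $\Omega$, and let $\alpha,\eta,\kappa,\lambda,\gamma,\delta$ be arbitrary as in Section 1.1. There are $\beta_0,b>0$ such that, for each $\beta\ge\beta_0$, there are a steady state $y_\infty\in C_c^\infty(\Omega)$, a ball $B_*\subset\Omega$ and a time $T_*$ for which every solution of (1.1) satisfies (5.2).*

*Proof.* We assume $\alpha,\lambda\le1$. Constants $C$ depend only on $d,\delta,\gamma,r$, and constants $C_R$ may also depend on $R$.

**Step 1. The steady state.** Take $c$ slightly to the right of the largest zero of $F'$. Then $F'>0$ on $[c,\infty)$, and
$$\Phi(s)=\frac{F(c)-F(c-s)}{1+r}$$
satisfies the hypotheses of Lemma 5.1 for every $s_0$. Fix $c_1>c$ with $F(c_1)>\max_{(-\infty,c]}F$, and take $\psi_0$ from that lemma with $s_0=c_1-c$.

Let $R>4R_1$ and $a(x)=a_1(x/R)$. Here $a_1$ is a fixed smooth function with values in $[c,c_1]$, equal to $c$ on $B_{1/4}$ and to $c_1$ outside $B_{1/2}$. Consider
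$$-(1+r)\Delta Y+F(Y)=F(a)\quad\text{in }B_{2R}.\tag{5.6}$$
The function $c-\psi_0$ is a weak supersolution. In $B_{R/4}$ this is Lemma 5.1, and outside $B_{R_1}$ the function equals $c_1\ge a$. A sufficiently negative constant is a subsolution below it.

An ordered pair of bounded weak sub- and supersolutions encloses a weak solution [14, Theorem I.2.4]. Hence (5.6) has a solution $Y$, smooth by interior regularity, with $Y\le c-b_0$ on $B_1$. For fixed $r$ it does not depend on $\alpha$ or $\lambda$, and $f_Y=F(a)+\partial G(Y)$.

Fix $L\ge1$ with $L^p\ge2(F(c_1)-F(c))$. Take $S$ from Proposition 3.1 and put $y_\infty=\chi(Y+S)$, where $\chi\in C_c^\infty(B_{2R})$ equals $1$ on $B$.

**Step 2. The profile followed by all solutions.** Define $U(x,t)\ge c$ by $F(U)=F(a(x))+h(t)$. Then
$$U\le C,\qquad|\Delta U|\le CR^{-2},\qquad|U_t|\le C\lambda.$$
Moreover, $U\ge c_1$ outside $B_{R/2}$, and $U\ge c_1$ everywhere when $h\ge L^p/2$.

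The quotient $(F(U+s)-F(U))/s$ is uniformly positive near $s=0$ and grows like $s^{2\delta}$. If $U\ge c_1$, it is positive for every $s$. Hence there are $k,C_1>0$, independent of $R$, with
$$\big(F(U+s)-F(U)\big)s\ge k(s^2+|s|^m)-C_1\mathbf 1_{\{U<c_1\}}|s|^{2+4/d},\qquad s\in\mathbb R.\tag{5.7}$$

For $t\ge1$ put
$$\zeta_1=e^{-\nu_0(t-1)}\zeta(1),\qquad W=w+\zeta_1-U,\qquad V=\int_1^te^{-\lambda(t-s)}W(s)\,ds.$$
The term $\zeta_1$ removes the memory accumulated before time $1$, whose gradient we have not estimated. A direct computation gives
$$w+\kappa v=W+\kappa V+U+\kappa\int_1^te^{-\lambda(t-s)}U(s)\,ds.$$
Therefore (3.2) becomes
$$W_t-\Delta(W+\kappa V)+F(U+W)-F(U)=E_4+E_5+\partial E_6,\tag{5.8}$$
where $|E_4|\le(1+r)\sup|\Delta U|\le CR^{-2}$ and
$$E_5=E_0-U_t-\nu_0\zeta_1+F(w+\zeta_1)-F(w),\qquad E_6=E_1+G(Y)-G(w).$$
Since $W(1)=P(1)-U(1)$ and $\kappa=r\lambda$, Proposition 3.2(a) with $T=1$ gives, for small $\varepsilon$,
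$$\mathcal Y(1)\le C_R,\qquad[\zeta_1]_m\le C_R\lambda,\qquad[\zeta_1]_Q\le C_R\varepsilon^{1/2}.\tag{5.9}$$

**Step 3. Two energy inequalities.** We test (5.8) with $\varphi^2W$. By (5.1), the negative term in (5.7) contributes at most $C_2\mathcal Y^{2/d}\mathcal G$, and it vanishes when $h\ge L^p/2$. Choose $\mathcal Y_*$ by (5.4) and $T_1$ as in Lemma 5.2. For $\lambda$ small in terms of $R$, we have $h\ge L^p/2$ on $[0,T_1]$.

Suppose there is a first time $t_1\ge T_1$ with $\mathcal Y(t_1)\ge\mathcal Y_*$. On $(1,t_1)$, the contribution just mentioned is at most $\mathcal G/2$. The term $E_4$ contributes at most $CR^{-1/2}(1+\mathcal H)$. By (3.4), (3.5), (3.7) and (5.9), the terms $E_5$ and $E_6$ contribute at most $C_R(\alpha+\lambda+\varepsilon^{1/2})(1+\mathcal G+\mathcal H)$. Using (5.1) once more, we obtain
$$\tfrac12\mathcal Y'+\tfrac12\mathcal G+k\mathcal H+\mathcal M+(2r+1)\|W\nabla\varphi\|^2\le\iota\,(1+\mathcal G+\mathcal H),\tag{5.10}$$
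where
$$\mathcal M=\kappa\int\nabla V\cdot\nabla(\varphi^2W),\qquad\iota=CR^{-1/2}+C_R(\alpha+\lambda+\varepsilon^{1/2}).$$

Let $\mathcal Z=\|\varphi\nabla V\|^2$. Since $W=V_t+\lambda V$,
$$\mathcal M=\tfrac\kappa2\mathcal Z'+\kappa\lambda\mathcal Z+2\kappa\int\varphi W\,\nabla\varphi\cdot\nabla V\ge\tfrac\kappa2(\mathcal Z'+\lambda\mathcal Z)-2r\|W\nabla\varphi\|^2.$$
The Cauchy–Schwarz inequality also gives
$$|\mathcal M|\le\tfrac14\mathcal G+\tfrac14\|W\nabla\varphi\|^2+2\kappa^2\mathcal Z.$$
If $\iota\le\min(\frac14,\frac k2)$, inserting these two bounds in (5.10) yields, on $(1,t_1)$,
$$(\mathcal Y+\kappa\mathcal Z)'+k\mathcal H+\kappa\lambda\mathcal Z\le2\iota,\qquad\mathcal Y'+k\mathcal H\le2\iota+4\kappa^2\mathcal Z.\tag{5.11}$$

**Step 4. Conclusion.** Let $\lambda\le k$. Since $\mathcal Z(1)=0$, the first inequality in (5.11) gives $\kappa\mathcal Z\le\mathcal Y(1)+2\iota/\lambda$. Hence $\kappa^2\mathcal Z\le C_R\lambda+2r\iota$, and the second inequality becomes
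$$\mathcal Y'+k\mathcal H\le(2+8r)\iota+C_R\lambda.$$
The numbers $k$ and $\mathcal Y_*$ do not depend on $R$. Choose first $R$ large and then $\alpha,\lambda,\varepsilon$ small, so that all the preceding conditions hold and the right side is at most $k\mathcal Y_*/4$. Lemma 5.2 then contradicts the definition of $t_1$.

Thus $\mathcal Y<\mathcal Y_*$ on $[T_1,\infty)$. On $B_1$ we have $U-Y\ge b_0$ and
$$y-y_\infty=(U-Y)+W-\zeta_1+\sigma-S.$$
For small $\lambda$ and $\varepsilon$, (3.1), (5.4) and (5.9) give (5.2) with $b=b_0/2$. ∎

**Remark 5.5.** Parts (a) and (b) of Theorem 5.3 are compatible because (1.1) prescribes $z(0)=0$. The equilibrium attracts a neighbourhood of itself in the space of pairs $(y,z)$, but no controlled trajectory issued from $\{z=0\}$ enters that neighbourhood. With $z(0)=y_\infty/\lambda$, or in the equation without memory, a steady state is itself a solution. For the Burgers–Huxley equation with $\delta=1$ and $\gamma<\frac12$, an arbitrarily weak memory thus produces, for large $\beta$, stable steady states of arbitrarily small $L^2$ norm that no control can approach.
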